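# Random matrix universality from a few independent elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rotational invariance and independence of all matrix elements single out the Gaussian ensembles. We keep invariance, for real symmetric or complex Hermitian $N\times N$ matrices, and assume only that the $k+1$ elements $H_{11},\dots,H_{kk},H_{12}$ are nonconstant and exactly independent. After a shift and a change of scale, the following holds. Three elements ($k=2$) force the semicircle law. The Tracy–Widom law is forced if and only if $k/N^{1/3}\to\infty$. At a fixed energy $E\in(-2,2)$, Wigner–Dyson statistics are forced if $\liminf k/N>2(1-E^2/4)$, and can fail if $\limsup k/N<1-E^2/4$. The second constant is the exact threshold for complex ensembles whose density relative to the Gaussian one is uniformly bounded. We also show that, among invariant ensembles, a $k\times k$ marginal with $k\ge N^{1/3+\epsilon}$ determines the extreme levels of the nonextensive ensembles, up to relative errors smaller than any power of $1/N$.

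## I. INTRODUCTION

The Gaussian orthogonal and unitary ensembles owe their special position to a theorem of Porter and Rosenzweig [1]: up to a shift and a scale, they are the only rotationally invariant ensembles with independent matrix elements. An invariant ensemble with anomalous spectral statistics must therefore have correlated elements.

Toscano, Vallejos and Tsallis [2] obtained such ensembles, called qOE, by maximizing a nonextensive entropy. They computed the marginal distributions of the elements, and observed that these do not determine the joint distribution. Their work suggests two questions. How much independence must be given up in order to leave the Gaussian universality class? And what does a marginal distribution determine about the spectrum of an invariant ensemble?

The available universality theorems make assumptions on the whole matrix, such as a density $\exp[-N\operatorname{tr}V(H)]$ [3] or a decay of correlations among all elements [4]. Semicircle laws are also known for particular matrices assembled from few independent variables [5]. For infinite invariant matrices, the classification of Olshanski and Vershik [6] ties the ensemble to its diagonal, but a finite ensemble need not extend to an infinite one.

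The closest result that we know is negative. Meckes and Meckes [7] showed that small marginals of a randomly rotated matrix are *approximately* Gaussian for nearly any spectrum, even one consisting of two points.

We show that *exact* marginals behave very differently. Let $k+1$ of the roughly $N^2/2$ elements of an invariant matrix, namely $H_{11},\dots,H_{kk},H_{12}$, be independent and nonconstant. Then $k=2$ gives the semicircle law (Theorem 1). The Tracy–Widom law is forced precisely when $k\gg N^{1/3}$ (Theorems 2 and 4). Wigner–Dyson statistics spread inwards from the edges as $k$ grows (Theorem 3), yet they can fail at the center of the band when $k=0.99N$ (Theorem 4). Theorem 3 also applies when the prescribed marginal is that of qOE.

The proofs rest on the fact that the law of a $k\times k$ corner determines the joint law of $H_{11},(H^2)_{11},\dots,(H^k)_{11}$. This follows from the Gaussian integrals used for negative moments of characteristic polynomials [8] and from the identity behind the Markov–Krein correspondence [9]. We then borrow from the moment problem and the Lanczos method [10], and from the tridiagonal models [11], where the scale $N^{1/3}$ is familiar [12].

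The ensembles are defined in Sect. II. The universality results are proved in Sect. III and the counterexamples are constructed in Sect. IV. Sect. V contains the conclusions.

## II. THE $k$-GAUSSIAN ENSEMBLES

Let $\beta=1$ for real symmetric and $\beta=2$ for complex Hermitian matrices, and put $\theta=\beta/2$. Positive constants independent of $N$ are denoted by $c,C$, and $a\asymp b$ means $ca\le b\le Ca$.

A random matrix $H$ is *invariant* if its law is unchanged by orthogonal (respectively unitary) conjugation. No density or moments are assumed. We may write $H=O\operatorname{diag}(\lambda)O^*$, with $\lambda_1\ge\dots\ge\lambda_N$ and with $O$ Haar distributed and independent of $\lambda$. The weights $w_j=|O_{1j}|^2$ have the Dirichlet$(\theta,\dots,\theta)$ law, so

$$\mathbb E w_j=1/N,\qquad \mathbb P(w_j<t)\le C\sqrt{Nt},\qquad \mathbb P(w_j\ge 3/4)\ge e^{-CN}. \tag{1}$$

The *spectral measure* $\mu=\sum_j w_j\delta_{\lambda_j}$ has moments $(H^j)_{11}$.

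Let $G$ be the Gaussian matrix with density proportional to $\exp(-\beta N\operatorname{tr}G^2/4)$. Its eigenvalues, weights and spectral measure carry primes. Let $\rho$ be the semicircle density on $[-2,2]$, with potential

$$U(z)=\int\log|z-x|\,\rho(x)\,dx=\tfrac12\operatorname{Re}\omega^2-\log|\omega|,\qquad z=\omega+\omega^{-1},\ |\omega|\le1 .$$

For real $t$ we have $U(t)=t^2/4-1/2-V(t)$, where $V=0$ on $[-2,2]$ and $V(t)=\frac12\int_2^{|t|}\sqrt{x^2-4}\,dx$ otherwise. We write $s_\mu(z)=\int d\mu(x)/(x-z)$, and $s_N$ for this transform of the empirical eigenvalue distribution of $G$.

Three known facts about $G$ will be used.

- **(G1)** [12,13] The points $N^{2/3}(\lambda'_j-2)$ converge jointly to the Airy$_\beta$ process. Its top point has the Tracy–Widom distribution function, which is continuous and positive. For $|E|<2$, the points $N\rho(E)(\lambda_j'-E)$ converge to the Sine$_\beta$ process, which is stationary with unit intensity.
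- **(G2)** [14] Define $\gamma_j$ by $N\int_{\gamma_j}^2\rho=j$. For all $\epsilon,D>0$ and large $N$, we have $\max_j|\lambda_j'-\gamma_j|\le N^{-2/3+\epsilon}$ with probability at least $1-N^{-D}$.
- **(G3)** [15, Theorem 1.1 and Remark 1.3] There is $\eta_0>0$ such that $\mathbb E|s_N(z)-s_\rho(z)|^l\le C_l(N\operatorname{Im}z)^{-l}$ for $l\ge1$, $|\operatorname{Re}z|\le2$ and $0<\operatorname{Im}z\le\eta_0$.

Two invariant ensembles *agree to order $k$* if their upper left $k\times k$ corners have the same law. If a self-adjoint matrix $A$ has eigenvalues $a_1,\dots,a_k,0,\dots,0$, invariance gives

$$\mathbb E\,e^{i\operatorname{tr}AH}=\mathbb E\,e^{i(a_1H_{11}+\dots+a_kH_{kk})}. \tag{2}$$

It is thus equivalent to require that $k$ diagonal elements have the same joint law. We call $H$ *$k$-Gaussian* if it is invariant and agrees with $G$ to order $k$.

**Lemma 1.** *Let $H$ be invariant and $2\le k\le N$. Then $H_{11},\dots,H_{kk},H_{12}$ are independent and nonconstant if and only if $(H-a)/\sigma$ is $k$-Gaussian for some $a\in\mathbb R$ and $\sigma>0$.*

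*Proof.* Assume independence. The variables $\frac12(H_{11}+H_{22})\pm\operatorname{Re}H_{12}$ are the first two diagonal elements in a rotated basis, so they are independent too. By the Darmois–Skitovich theorem, independent variables that enter two independent linear forms with nonzero coefficients are Gaussian. Hence $H_{11},\dots,H_{kk}$ are independent, identically distributed Gaussians, and (2) applies. The converse is clear. ∎

**Proposition 1.** *Let $H,\tilde H$ be invariant and let $k\le N$ be even. Each of the following statements implies the next.*

1. *$H$ and $\tilde H$ agree to order $k$.*
2. *$\mathbb E\det Q(H)^{-\theta}=\mathbb E\det Q(\tilde H)^{-\theta}$ for every polynomial $Q$ of degree at most $k$ that is strictly positive on $\mathbb R$.*
3. *The vectors $((H^j)_{11})_{j\le k}$ and $((\tilde H^j)_{11})_{j\le k}$ have the same law.*

*If $\tilde H=G$ and $H$ has finite moments of all orders, then statement 2 also implies statement 1.*

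*Proof.* For $\operatorname{Im}z>0$, integration over $v\in\mathbb R^N$ or $\mathbb C^N$ gives

$$\Big|\int e^{iv^*(z-H)v}\,dv\Big|^2=\pi^{\beta N}|\det(z-H)|^{-\beta}.$$

The polynomial $Q$ is a constant times at most $k/2$ factors $|x-z_a|^2$. So $\det Q(H)^{-\theta}$ is an absolutely convergent integral in which $H$ enters only through $e^{i\operatorname{tr}AH}$, with $A=\sum\pm v_av_a^*$ of rank at most $k$. Statement 2 follows from statement 1 by (2).

Next let $v$ be independent of $H$, with density proportional to $e^{-v^*v}$. For a polynomial $p\ge0$,

$$\mathbb E_v\,e^{-v^*p(H)v}=\det(1+p(H))^{-\theta}. \tag{3}$$

The nonnegative polynomials of degree at most $k$ form a set with nonempty interior. Statement 2 therefore fixes the Laplace transform of $(v^*H^jv)_{0\le j\le k}$ on an open set, and hence its law. Dividing by $v^*v$ and using invariance gives statement 3.

For the last claim, read (3) as an identity of power series in $u_1,\dots,u_k$, with $1+p(x)=\prod_a(1-u_ax)$. The joint moments of the $v^*H^jv$ equal those for $G$. So the Taylor coefficients of $\prod_a\det(1-u_aH)^{-\theta}$ have the same expectations as for $G$.

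The real or complex zonal polynomials $C_\alpha$ satisfy [16]

$$\prod_{a}\det(1-u_aH)^{-\theta}=\sum_\alpha c_\alpha C_\alpha(u)C_\alpha(H),\qquad \int(\operatorname{tr}AOHO^*)^l\,dO=\sum_{|\alpha|=l}\frac{C_\alpha(A)C_\alpha(H)}{C_\alpha(\mathbb 1)},$$

with $c_\alpha>0$. The $C_\alpha(u_1,\dots,u_k)$ with at most $k$ parts are linearly independent, and the others vanish. The first identity gives

$$\mathbb E\,C_\alpha(H)=\mathbb E\,C_\alpha(G)\quad\text{if $\alpha$ has at most $k$ parts.} \tag{4}$$

By the second, $\operatorname{tr}AH$ has the moments of the Gaussian variable $\operatorname{tr}AG$ whenever $A$ has rank at most $k$. It therefore has the same law. ∎

By statement 3, two ensembles that agree to even order $k$ can be coupled so that their spectral measures have the same first $k$ moments. Any two probability measures $\mu,\mu'$ with this property satisfy

$$|s_\mu(z)-s_{\mu'}(z)|\le\frac{2\int p^2\,d\mu'}{|p(z)|^2\operatorname{Im}z} \tag{5}$$

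for $\operatorname{Im}z>0$ and every real polynomial $p$ of degree at most $k/2$. Indeed, $(p(x)^2-p(z)^2)/(x-z)$ and $p(x)^2$ are polynomials in $x$ of degree at most $k$, so each has the same integral under both measures. This is the estimate behind Weyl's nested disks [10].

## III. THE LARGE $N$ LIMIT

The scalar matrix $G_{11}\mathbb 1$ is 1-Gaussian, so the first case of interest is $k=2$.

### A. Ensembles with $k=2$

**Theorem 1.** *For each $D>0$ there is $C_D$ such that every 2-Gaussian ensemble satisfies, with probability at least $1-N^{-D}$,*

$$\sup_{E}\Big|\frac{\#\{j:\lambda_j\le E\}}N-\int_{-\infty}^E\rho\Big|\le C_D\sqrt{\frac{\log N}{N}}.$$

*Proof.* We may assume that $N$ is large. Put $u(z)=\log|\det(z-H)|-NU(z)$. We first bound $u$ from below.

Let $n=N\theta$ and $z=E+i\eta$ with $\eta\ne0$. For a positive definite matrix $M$, polar coordinates in $\int e^{-v^*Mv}dv$ show that $\det M^{-\theta}$ is the average of $(v^*Mv)^{-n}$ over unit vectors. Proposition 1 thus gives

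$$\mathbb E|\det(z-H)|^{-\beta}=\mathbb E|\det(z-G)|^{-\beta}=\mathbb E\,(|z-a|^2+b^2)^{-n}.$$

Here $a=G_{11}$ is centered Gaussian with variance $1/n$, and $nb^2=n\sum_{j>1}|G_{1j}|^2$ is an independent Gamma variable of shape $n-\theta$. Inserting $X^{-n}=\frac{n^n}{\Gamma(n)}\int_0^\infty t^{n-1}e^{-ntX}dt$, we obtain

$$\mathbb E|\det(z-H)|^{-\beta}=\frac{(n/e)^n}{\Gamma(n)}\int_0^\infty e^{-nF(t)}\frac{(1+t)^\theta\,dt}{t\sqrt{1+2t}},$$

$$F(t)=\log\frac{1+t}t-1+t\eta^2+\frac{tE^2}{1+2t}.$$

The function $t(1+t)F'(t)$ is increasing and vanishes at $t=|\omega|^2/(1-|\omega|^2)$, where $z=\omega+\omega^{-1}$. Substitution gives $\min F=2U(z)$. Hence

$$e^{-nF(t)}\le e^{-2(n-1)U(z)}\,\frac{et}{1+t}\,e^{-t\eta^2}.$$

For $z$ in a bounded set it follows that

$$\mathbb E\,e^{-\beta u(z)}\le C\sqrt N\,\eta^{-2}. \tag{6}$$

Next we confine the spectrum. If the eigenvalue of largest modulus has weight at least $3/4$, then $|H_{11}|\ge\|H\|/2$. By (1) and the independence of weights and eigenvalues,

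$$\mathbb P(\|H\|>R)\le e^{CN}\,\mathbb P(|H_{11}|>R/2)\le e^{-N}$$

for a large constant $R\ge3$.

Consider the ellipse $z=R\cos(\varphi-i/N)$, on which $|\operatorname{Im}z|\ge|\sin\varphi|/N$. By (6), $\mathbb E\int_0^{2\pi}e^{-\beta u/4}d\varphi\le CN$. The inequalities of Markov and Jensen then give $\int\max(-u,0)\,d\varphi\le C_D\log N$ with probability at least $1-N^{-D-1}$.

When $\|H\|\le R$, the expansion of the logarithm in Chebyshev polynomials $T_j$ reads

$$u=-\sum_{j\ge1}\frac{2e^{-j/N}}j\,c_j\cos j\varphi,\qquad c_j=\sum_iT_j(\lambda_i/R)-N\int T_j(x/R)\rho(x)\,dx .$$

In particular $u$ has mean zero on the ellipse, so $\int|u|\,d\varphi\le C_D\log N$. Therefore $|c_j|\le C_D\,j\log N$ for $j\le N$.

In the angle $\arccos(x/R)$ the semicircle law has a bounded density. The Erdős–Turán inequality [17] bounds the supremum in the theorem by $C\big(1/J+N^{-1}\sum_{j\le J}|c_j|/j\big)$ for every integer $J\ge1$. Take $J=\lceil\sqrt{N/\log N}\,\rceil$. ∎

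### B. Ensembles with $k\gg N^{1/3}$

**Theorem 2.** *Let $H$ be $k$-Gaussian with $k/N^{1/3}\to\infty$. For each fixed $r$, the vector $(N^{2/3}(\lambda_j-2))_{j\le r}$ converges in law to the top $r$ points of the Airy$_\beta$ process.*

*Proof.* We may take $k$ even, and couple $H$ with $G$ as in (5). Put $\ell=N^{-2/3}$, $x_j=(\lambda_j-2)/\ell$ and $x_j'=(\lambda'_j-2)/\ell$. By (G3),

$$\mathbb E\sum_j\frac{Nw'_j}{1+x_j'^2}=N\ell\,\mathbb E\operatorname{Im}s_N(2+i\ell)\le C. \tag{7}$$

Fix $A>0$, and set $L=2+A\ell$, $n_0=\lceil N^{1/3}\rceil$ and $n=k/2-2n_0$. Define a polynomial of degree at most $k/2$ by

$$p(L\cos\varphi)=\Big(\frac{\sin n_0\varphi}{n_0\sin\varphi}\Big)^2\cos n\varphi .$$

On $[-L,L]$ we have $p(t)^2\le C_A\ell^2/(\ell^2+(|t|-2)^2)$. By (7) and symmetry,

$$\mathbb E\Big[1_{\{\|G\|\le L\}}\,N\int p^2d\mu'\Big]\le C_A. \tag{8}$$

By (G1), $\limsup_N\mathbb P(\|G\|>L)$ tends to zero as $A\to\infty$.

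For $t\ge L+\ell$ we have $p(t)\ge T_n(1+\ell/L)$, which tends to infinity because $n/N^{1/3}\to\infty$. Moreover

$$Nw_1\,p(\lambda_1)^2\le N\int p^2d\mu=N\int p^2d\mu'.$$

Together with (1) and (8), this gives $\mathbb P(x_1\ge A+1)\le\mathbb P(\|G\|>L)+o(1)$. So $x_1$ is tight from above.

Now let $z=2+\ell\zeta$, with $\zeta$ fixed in the upper half plane. Then $z=L\cos\varphi$ with $N^{1/3}\varphi\to\sqrt{A-\zeta}\notin\mathbb R$. The first factor of $p(z)$ has a nonzero limit, and $|\cos n\varphi|\ge\sinh(n|\operatorname{Im}\varphi|)\to\infty$. Using (5) and (8), and then letting $A\to\infty$, we find

$$\sum_jNw_jf(x_j)-\sum_jNw_j'f(x_j')\to0\quad\text{in probability} \tag{9}$$

for $f(x)=\operatorname{Im}(x-\zeta)^{-1}$.

After multiplication by $1+x^2$, these functions are the Poisson kernels of the circle $\mathbb R\cup\{\infty\}$, and their span is dense in its continuous functions. For $f=(1+x^2)^{-1}$ both sums are tight, by (7) and (9). Hence (9) extends to all continuous $f$ of compact support.

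It remains to remove the weights. If $\Gamma$ is an independent Gamma variable of shape $N\theta$, the $\Gamma w_j$ are independent Gamma variables of shape $\theta$. For $f\ge0$,

$$\mathbb E\,e^{-\sum_j\Gamma w_jf(x_j)}=\mathbb E\prod_j(1+f(x_j))^{-\theta},$$

and likewise for $G$. Since $\Gamma/N$ is tight, (9) shows that the Laplace functionals of $\{x_j\}$ and $\{x_j'\}$ have the same limit. So $\{x_j\}$ converges to the Airy$_\beta$ process. The tightness of $x_1$ from above gives convergence of the top points. ∎

### C. Ensembles with $k\ge N^{1/3+\epsilon}$

For slightly larger $k$, individual levels can be matched with very high accuracy. The reference ensemble may now be any invariant matrix $\xi G$, where $\xi>0$ is random and may depend on $G$. The choice $\xi=1$ gives the Gaussian case. Every qOE is obtained by taking for $\xi$ an independent random radius divided by $\sqrt{\operatorname{tr}G^2}$ [2].

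**Theorem 3.** *Fix $0<\epsilon<1$ and $D>0$. Let $k$ be even with $N^{1/3+\epsilon}\le k\le N$, and put*

$$E_k=2\sqrt{1-\frac k{2N}},\qquad r=\Big\lfloor(1-\epsilon)N\int_{E_k}^2\rho\Big\rfloor\asymp\frac{k^{3/2}}{N^{1/2}} .$$

*If the invariant ensembles $H$ and $\xi G$ agree to order $k$, and $N\ge N_0(\epsilon,D)$, then they can be coupled so that*

$$\mathbb P\Big(\max_{j\le r}|\lambda_j/\xi-\lambda_j'|>N^{-D}\Big)\le N^{-D}.$$

*Proof.* Couple the first $k$ moments of the spectral measures, and divide both matrices by $\xi$. From now on $\lambda_j$ and $\mu$ refer to $H/\xi$. The weights are unchanged, and we use only their marginal laws. Put

$$\tau=N^{-8D-32},\qquad m=k/2,\qquad m_0=\lfloor(1-\epsilon')m\rfloor,\qquad\delta=\epsilon'm/N,$$

where $\epsilon'>0$ is small in terms of $\epsilon$.

Let $J$ be the Jacobi matrix of $\mu'$, with off-diagonal elements $b_j$. Let $J_m$ be its upper $m\times m$ block, and $B$ its block with indices $m_0+1,\dots,m$. Deleting the first $m_0$ rows and columns of $J$ leaves a matrix whose spectrum is distributed as that of a corner of $G$ of size $N-m_0$ [11].

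We have $\delta\ge cN^{-2/3+\epsilon}$, and $\gamma_{r+1}\ge E_k+5\delta$ if $\epsilon'$ is small. So (G2) gives, outside an event of probability at most $\tau$,

$$\|G\|\le3,\qquad \|B\|\le b:=E_k+2\delta,\qquad\lambda'_{r+1}\ge E_k+4\delta. \tag{10}$$

Take for $p$ the orthonormal polynomial of degree $m$ for $\mu'$, namely $p(z)=\det(z-J_m)/(b_1\cdots b_m)$. Cramer's rule and the resolvent identity give

$$\frac1{p(z)}=b_m(z-J_m)^{-1}_{1,m}=b_mb_{m_0}\,(z-J_m)^{-1}_{1,m_0}\,(z-B)^{-1}_{m_0+1,\,m}.$$

For $\operatorname{Re}z\ge b+\delta$, the coefficient of $T_j(x/b)$ in the Chebyshev expansion of $1/(z-x)$ has modulus at most $C\delta^{-1/2}e^{-cj\sqrt\delta}$. Since $B$ is tridiagonal, only the terms with $j\ge m-m_0-1$ contribute to the last factor. That factor is thus at most $e^{-N^\epsilon}$ in modulus, because $(m-m_0)\sqrt\delta\ge cN^{3\epsilon/2}$. By (5),

$$|s_\mu(x+i\tau^2)-s_{\mu'}(x+i\tau^2)|\le\tau^2\qquad\text{for all }x\ge E_k+3\delta. \tag{11}$$

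We also need the levels of $G$ to be separated. Integration by parts in their joint density gives

$$\mathbb E\sum_{i\le l<j}\frac1{\lambda_i'-\lambda_j'}=\frac N2\,\mathbb E\sum_{i\le l}\lambda_i'\le CN^2 .$$

Let $\Omega$ be the event that (10) holds, that all weights $w_j,w_j'$ are at least $\tau$, and that all spacings of $G$ are at least $\sqrt\tau$. By the last display and (1), $\mathbb P(\Omega^c)\le CN^3\sqrt\tau$.

Work on $\Omega$. At an atom $x$ of either measure, the imaginary part of its transform at $x+i\tau^2$ is at least $1/\tau$. At distance more than $\tau$ from all atoms, it is at most 1. By (11), every eigenvalue of either matrix above $E_k+3\delta$ lies within $\tau$ of an eigenvalue of the other.

Put $x_*=(\lambda_r'+\lambda_{r+1}')/2$, and let $\mathcal N$ be the number of $\lambda_j$ above $x_*$. Then $\mathcal N\ge r$, and $\mathcal N=r$ implies $\max_{j\le r}|\lambda_j-\lambda_j'|\le\tau$.

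It remains to show that $\mathcal N>r$ is unlikely. Neither measure has atoms above 4, or within $\sqrt\tau/3$ of $x_*$. Integrating the imaginary parts in (11) over $[x_*,5]$ shows that the two masses of $(x_*,\infty)$ differ by at most $\tau$. Thus, on $\Omega$,

$$\sum_{j\le r}w_j+w_{r+1}1_{\{\mathcal N>r\}}\le\sum_{j\le r}w_j'+\tau .$$

Both sums have expectation $r/N$. Hence $\mathbb E[w_{r+1}1_{\Omega\cap\{\mathcal N>r\}}]\le\tau+\mathbb P(\Omega^c)$, and

$$\mathbb P(\Omega\cap\{\mathcal N>r\})\le\mathbb P(w_{r+1}<\tau^{1/4})+CN^3\tau^{1/4}\le CN^3\tau^{1/8}=CN^{-D-1}.\qquad∎$$

Applying the theorem to $\pm H$ with $\xi=1$, and using (G1) and (G2), we obtain the following. Its hypothesis can be met only if $|E|>\sqrt2$.

**Corollary.** *Let $|E|<2$. If $H$ is $k$-Gaussian and $\liminf k/N>2(1-E^2/4)$, then the points $N\rho(E)(\lambda_j-E)$ converge to the Sine$_\beta$ process.*

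## IV. ANOMALOUS ENSEMBLES

We now construct ensembles with exactly Gaussian corners and non-Gaussian local statistics. Two cases are treated together.

- **Edge.** Here $E=2$, $\ell=N^{-2/3}$, and $k\le KN^{1/3}$ with $K$ fixed. Let $\mathcal E$ be the event that no eigenvalue exceeds $2-\ell$.
- **Bulk.** Here $|E|<2$, $\ell=1/N$, and $k\le\kappa N$ with $\kappa<1-E^2/4$ fixed. Let $\mathcal E$ be the event that no eigenvalue lies in $(E-\ell,E+\ell)$.

Constants may depend on $K$, or on $E$ and $\kappa$.

**Theorem 4.** *In either case, and for $\beta=1,2$, there is $c>0$ such that for all large $N$ some $k$-Gaussian ensemble $H$ satisfies*

$$\mathbb P(H\in\mathcal E)\ge\mathbb P(G\in\mathcal E)+c .$$

*Its density relative to $G$ lies between $1/2$ and $3/2$.*

Theorems 2 and 4 show that the Tracy–Widom law holds for every sequence of $k_N$-Gaussian ensembles if and only if $k_N/N^{1/3}\to\infty$.

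In the proof we may increase $k$ by one, and so assume that it is even.

### A. Perturbations that preserve the corner

Put $\nu=2/\beta$. For $x\in\mathbb R^N$ and $y\in\mathbb R$ define

$$P_x(t)=\prod_j(t-x_j),\qquad P_{x,y}(t)=(t-y)^\nu P_x(t).$$

**Lemma 2.** *Let $h\neq0$ be a real polynomial of degree at most $N-k-1$, and let $\phi(P)$ be a real Borel function of the remainder of $P$ modulo $h$. Set*

$$g(x)=\int h(y)P_x(y)\,\phi(P_{x,y})\,e^{-Ny^2/2}\,dy, \tag{12}$$

*and suppose that the integral of the absolute value is at most $C_0$ for all $x$. Then $1+g/(2C_0)$, evaluated at the eigenvalues, is the density relative to $G$ of a $k$-Gaussian ensemble.*

*Proof.* By Proposition 1 it suffices to show that $\mathbb E[g(\lambda')\det Q(G)^{-\theta}]=0$ for all positive $Q$ of degree at most $k$. The case $Q=1$ gives the normalization.

Put $W=hQ$, which has degree at most $N-1$. For a monic real-rooted polynomial $P$, define

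$$\Psi(P)=\phi(P)\prod_{t:\,P(t)=0}Q(t)^{-\theta}e^{-N\theta t^2/2},$$

counting roots with multiplicity. Since $\nu\theta=1$, the expectation is proportional to the absolutely convergent integral

$$\int|\Delta(x)|^\beta P_x(y)W(y)\,\Psi(P_{x,y})\,dx\,dy, \tag{13}$$

where $\Delta$ is the Vandermonde determinant.

For $\beta=2$, write $P=P_{x,y}$. Then $\Delta(x)^2P_x(y)=\Delta(x,y)^2/P'(y)$. Symmetrization over the $N+1$ roots produces the factor $\sum_{P(t)=0}W(t)/P'(t)$. This is the sum of the residues of $W/P$, and it vanishes because $\deg W\le\deg P-2$.

For $\beta=1$, consider the lines $P+\mathbb RW$ in the space of monic polynomials of degree $N+2$. Along such a line, the remainders modulo $h$ and $Q$ and the three leading coefficients are constant. So are, therefore, the product of $Q$ over the roots and the sum of the squared roots. It follows that the real-rooted part of the line is compact, and that $\Psi$ is constant on it.

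Restrict (13) to $x_1<\dots<x_N$, and map $(x,y)$ to the line through $P_{x,y}$. Both spaces have dimension $N+1$. The partial derivatives of $P_{x,y}$ are $-(t-y)$ times the polynomials $(t-y)P_x(t)/(t-x_j)$ and $2P_x(t)$. The coefficient determinant of these $N+1$ polynomials is $\pm2\Delta(x)P_x(y)$. Adjoining $W$ to the partial derivatives contributes the factor $W(y)$.

The Jacobian is thus a constant times $|\Delta(x)P_x(y)W(y)|$. By the area formula, (13) is proportional to the integral over lines of

$$\Psi\cdot\sum\operatorname{sgn}\big(P_x(y)W(y)\big),$$

where the sum runs over the points $P_{x,y}$ on the line.

Almost every line avoids the real-rooted polynomials with at most $N$ distinct roots, and the $P_{x,y}$ with $W(y)=0$, since these sets have dimension $N$. On such a line, the points $P_{x,y}$ are exactly the boundary points of the real-rooted part. Near $t=y$,

$$P_{x,y}(t)+\varepsilon W(t)\approx P_x(y)(t-y)^2+\varepsilon W(y).$$

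So as $\varepsilon$ increases through zero, the line enters the real-rooted set if $P_x(y)W(y)<0$ and leaves it if $P_x(y)W(y)>0$. By compactness, entries and exits are finite and equal in number. The sum therefore vanishes. ∎

### B. A bounded perturbation with a local effect

Put $I=(E-\ell,E+\ell)$, $\zeta_0=E+i\ell$, and

$$d(z)=1+\frac{|\operatorname{Re}z-E|}\ell,\qquad \eta(t)=\frac1{N\sqrt{4-t^2}+N^{2/3}}\quad(|t|\le2).$$

The function $\eta$ gives the order of the local level spacing. In both cases, $c\,\ell/d(t)\le\eta(t)\le C\ell\,d(t)$.

We need a polynomial $h$ that is concentrated near $E$ and has enough zeros for the remainder modulo $h$ to control the size of a real-rooted polynomial. It is constructed in the Appendix.

**Lemma 3.** *There are a real polynomial $h$ of degree at most $N-k-1$ and a finite set $\mathcal Z\ni\zeta_0$ in the upper half plane with the following properties.*

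- **(H1)** *$|h(t)|e^{-Nt^2/4-NV(t)}\le Ce^{-c\,d(t)^{1/4}}$ for all real $t$.*
- **(H2)** *$h\ge0$ on $I$, and $h(t)e^{-Nt^2/4}\ge c\,(t-E)^4/\ell^4$ for $|t-E|\le c\ell$.*
- **(H3)** *$h$ vanishes at $E+\ell$, to order at least four at $E$, and to order at least two on $\mathcal Z$.*
- **(H4)** *Each $\zeta\in\mathcal Z$ has $|\operatorname{Re}\zeta|\le2$ and $\operatorname{Im}\zeta\asymp\eta(\operatorname{Re}\zeta)$, and $\sum_{\mathcal Z}d(\zeta)^{-2}\le C$. For each $t\in[-2,2]$, some $\zeta\in\mathcal Z$ has $|\zeta-t|\le C\eta(t)$ and $\operatorname{Im}\zeta\ge c\eta(t)$.*

*Proof of Theorem 4.* For a monic polynomial $P$ with real roots $t_j$, put $f_P(z)=P(z)e^{-Nz^2/4}$ and $\Sigma_P(z)=\sum_j|z-t_j|^{-2}$. For nonreal $\zeta$, and for $P(E)\ne0$,

$$\Sigma_P(\zeta)+\frac N2=-\frac{\operatorname{Im}(f_P'/f_P)(\zeta)}{\operatorname{Im}\zeta},\qquad\Sigma_P(E)=-(P'/P)'(E). \tag{14}$$

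Call $P$ *$Z$-regular* if, for all $\zeta\in\mathcal Z$,

$$\log\Big|\frac{f_P(\zeta)}{f_P(\zeta_0)}\Big|\le Zd(\zeta)^{1/8},\qquad\operatorname{Im}\zeta\,\Big|\frac{f_P'(\zeta)}{f_P(\zeta)}\Big|\le Zd(\zeta)^{1/8}. \tag{15}$$

The constant $Z$ is chosen in Step 1. Define

$$\phi(P)=\frac{\ell^{\nu-1}\operatorname{sgn}P(E+\ell)}{|f_P(\zeta_0)|}$$

if $P$ is $Z$-regular, $P(E)\ne0$ and $\Sigma_P(E)>2\Sigma_P(\zeta_0)$. Otherwise put $\phi(P)=0$. By (H3) and (14), $\phi$ depends only on $P$ modulo $h$. Let $g$ be given by (12).

*Step 1: Gaussian spectra are regular.* By (G1), $\mathbb P(G\in\mathcal E)\ge2c_0$ for some $c_0>0$ and all large $N$. In the bulk this holds because the rescaled interval has length $2\rho(E)<1$.

Let $x$ be the spectrum of $G$, and $f=f_{P_x}$. Then

$$f'/f=-N(s_N-s_\rho)-\tfrac N2\sqrt{z^2-4}.$$

On the vertical segment from $\operatorname{Re}\zeta$ to $\zeta\in\mathcal Z$, the last term is $O(1/\operatorname{Im}\zeta)$ by (H4). By (G3), the second quantity in (15) therefore has bounded moments. The same bound gives $\log|f(\zeta)|=u(\zeta)-N/2+O(1)$, where $u=\log|P_x|-NU$ and $|\nabla u|=N|s_N-s_\rho|$.

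Join $\zeta_0$ to $\zeta$ by two vertical segments and a horizontal one at height $\min(\eta_0,C\ell d(\zeta))$. Along this path, $\int|dz|/\operatorname{Im}z\le C\log2d(\zeta)$. By (G3) and Minkowski's inequality, the first quantity in (15) has $L^{32}$ norm at most $C\log2d(\zeta)$.

By Markov's inequality, $P_x$ fails to be $Z_0$-regular with probability at most $CZ_0^{-32}\sum_{\mathcal Z}d(\zeta)^{-2}$. Fix $Z_0$ so that this is below $c_0$.

For $y\in I$, the factor $(z-y)^\nu$ adds at most $C\log2d(\zeta)$ to each quantity in (15). We may thus fix $Z=Z_0+C$ so that $P_{x,y}$ is $Z$-regular whenever $P_x$ is $Z_0$-regular and $y\in I$.

*Step 2: $g$ is bounded.* Let $x,y$ be arbitrary, with $P=P_{x,y}$ $Z$-regular. We claim that

$$|P_x(t)|e^{-Nt^2/4}\le\ell^{-\nu}|f_P(\zeta_0)|\,e^{Cd(t)^{1/8}-NV(t)}\qquad(t\in\mathbb R). \tag{16}$$

First let $|t|\le2$. Put $z=t+i\eta(t)$, and choose $\zeta$ as in (H4), so that $d(\zeta)\le Cd(t)$. Apply $\log|1+v|\le\operatorname{Re}v+|v|^2/2$ to each factor of $P(z)/P(\zeta)$. With (14) and (15), this gives

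$$\log\Big|\frac{f_P(z)}{f_P(\zeta)}\Big|\le|z-\zeta|\,\Big|\frac{f_P'(\zeta)}{f_P(\zeta)}\Big|+\frac{|z-\zeta|^2}2\Big(\Sigma_P(\zeta)+\frac N2\Big)\le Cd(t)^{1/8}.$$

Since $|P_x(t)|\le|P_x(z)|\le\eta(t)^{-\nu}|P(z)|$ and $\eta(t)\ge c\ell/d(t)$, the claim follows on $[-2,2]$.

In general, (16) says that $v(t)\le Cd(t)^{1/8}$ for the function

$$v=\log|P_x|-NU-N/2-\log\big(\ell^{-\nu}|f_P(\zeta_0)|\big).$$

This function is subharmonic off $[-2,2]$, including at infinity. The maximum principle gives $v\le C\ell^{-1/8}$ everywhere. This suffices for $|t|>2$, except in the edge case with $t>2$. There we use instead the harmonic majorant

$$C\Big(1+\ell^{-1/8}\operatorname{Re}\Big(\frac{z-2}{z+2}\Big)^{1/8}\Big).$$

This proves (16).

By (16) and (H1), the integrand in (12) has modulus at most $C\ell^{-1}\exp(Cd(y)^{1/8}-c\,d(y)^{1/4})$. Its integral is bounded by a constant $C_0$, so Lemma 2 applies.

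*Step 3: the integrand is nonnegative on $\mathcal E$.* Let $x\in\mathcal E$, $P=P_{x,y}$ and $\phi(P)\ne0$. If $P$ had no root in $I$, every root would satisfy $|\zeta_0-t_j|^2\le2(E-t_j)^2$. That would give $\Sigma_P(E)\le2\Sigma_P(\zeta_0)$, contrary to the definition of $\phi$.

So $P$ has a root in $I$, and this root must be $y$. Hence $h(y)\ge0$. Since $P_x$ has no root in $I$, $P_x(y)$ has the sign of $P(E+\ell)$. The integrand in (12) is therefore nonnegative.

*Step 4: a lower bound.* With probability at least $c_0$, the spectrum $x$ of $G$ lies in $\mathcal E$, the polynomial $P_x$ is $Z_0$-regular, and $P_x(E+\ell)\neq0$. Fix such an $x$. Let $0<|y-E|\le c_1\ell$, with $c_1$ a small constant, and let $P=P_{x,y}$.

By (14) and (15), $\Sigma_P(\zeta_0)\le Z/\ell^2$, whereas $\Sigma_P(E)\ge(c_1\ell)^{-2}$. So $\phi(P)\ne0$.

On the segment from $\zeta_0$ to $y$ we have $|z-x_j|^2\ge|\zeta_0-x_j|^2/8$. For $f=f_{P_x}$ it follows that $|(f'/f)'|\le8\Sigma_{P_x}(\zeta_0)+N/2\le C/\ell^2$ on this segment. Since also $|(f'/f)(\zeta_0)|\le Z_0/\ell$, we obtain

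$$|f(y)|\ge c|f(\zeta_0)|\ge c\,\ell^{-\nu}|f_P(\zeta_0)| .$$

By (H2), the integrand in (12) is at least $c\,\ell^{-5}(y-E)^4$ for these $y$. With Step 3 this gives $g(x)\ge c$, and hence $\mathbb E[g(\lambda')1_{\mathcal E}]\ge c$. The ensemble of Lemma 2 has all the required properties. ∎

### C. The constant in the bulk

For complex matrices, no construction with a bounded density can improve the constant $1-E^2/4$.

**Proposition 2.** *Let $\beta=2$, $|E|<2$ and $\liminf k/N>1-E^2/4$. Let $H$ be $k$-Gaussian, with a density $F$ relative to $G$ such that $\mathbb E F(G)^2=e^{o(N)}$. Then the points $N\rho(E)(\lambda_j-E)$ converge to the Sine$_2$ process.*

*Proof.* The eigenvalue density of $G$ is the square of the Slater determinant $\Phi=\psi_0\wedge\dots\wedge\psi_{N-1}$ of normalized Hermite functions. Let $\mathcal S$ be the closed span of the Slater determinants in which all levels $j<N-k$ are occupied. Each of these is $\Phi$ times a combination of Schur polynomials with at most $k$ parts. By (4), $(F-1)\Phi$ is orthogonal to $\mathcal S$.

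Let $0\le f\le1$ be supported within $O(1/N)$ of $E$, and let $X=\prod_j(1-f(\lambda_j))$. Then $X\Phi=\bigwedge_j(1-f)\psi_j$. For $j<N$, the component of $X\Phi$ in which level $j$ is empty has norm

$$\|\psi_j\wedge X\Phi\|=\|f\psi_j\wedge X\Phi\|\le\|f\psi_j\|.$$

Hence $\operatorname{dist}(X\Phi,\mathcal S)^2\le\sum_{j<N-k}\|f\psi_j\|^2$.

This sum is at most the mean number of eigenvalues in the support of $f$ for a corner of $G$ of size $N-k$. Since $|E|\ge2\sqrt{1-k/N}+c$, Gaussian concentration of the norm bounds it by $e^{-cN}$. By the Cauchy–Schwarz inequality, the expectations of $X$ under $H$ and $G$ differ by $o(1)$. These expectations are the Laplace functionals of the two local processes. ∎

## V. CONCLUSIONS

Under rotational invariance, different spectral laws require different amounts of independence. The semicircle law needs three elements. The Tracy–Widom law needs $k\gg N^{1/3}$. At the center of the band, even an exactly Gaussian corner of size $\kappa N$, for any fixed $\kappa<1$, does not force Wigner–Dyson statistics.

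In particular, a long-tailed or non-self-averaging density of states, such as that found in [2], is possible only if three elements of a single $2\times2$ block are already dependent. For qOE itself, the joint law of $N^{1/3+\epsilon}$ diagonal elements fixes the extreme levels among all invariant ensembles, in the sense of Theorem 3. In view of [7], the exactness of these hypotheses is essential.

Two questions remain open. For general ensembles, the necessary and the sufficient conditions in the bulk differ by a factor of two. Also, our counterexamples change the statistics at one energy, and we have not determined how large $k$ must be to force the spacing distribution averaged over the whole spectrum.

## APPENDIX: THE POLYNOMIAL $h$

We prove Lemma 3 with two standard devices of approximation theory: discretized potentials and fast decreasing polynomials [18].

*A discretized semicircle.* Let $\sigma$ be the semicircle law on $[-R,R]$. Cut this interval into $n$ cells of equal mass, with lengths $\delta_l$ and centers of mass $t_l$. Put

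$$\pi_{n,R}(t)=\prod_{l=1}^n\big((t-t_l)^2+\delta_l^2\big)^2 .$$

Uniformly in real $t$,

$$\log\pi_{n,R}(t)=4n\int\log|t-x|\,d\sigma(x)+O(1)=4n\Big(\frac{t^2}{R^2}-V\Big(\frac{2t}R\Big)\Big)+\text{const}+O(1). \tag{A1}$$

Indeed, cell $l$ contributes an error $O\big(\delta_l^2/(\delta_l+|t-t_l|)^2\big)$. For $|t-t_l|\ge2\delta_l$ this is Taylor's formula. For smaller distances it holds because, by concavity, the density of $n\sigma$ on the cell is at most $2/\delta_l$.

Now $\delta_l\asymp Rn^{-2/3}\min(l,n+1-l)^{-1/3}$, so $\delta_{l'}\ge c\delta_l(1+|l-l'|)^{-1/3}$. If $l_0$ is the cell nearest to $t$, it follows that $\delta_l+|t-t_l|\ge c\delta_l(1+|l-l_0|)^{2/3}$. The errors therefore have a bounded sum.

*The factor $h_1$.* At the edge put $n_1=\lfloor N^{1/3}\rfloor$ and $n'=0$. In the bulk put $n_1=n'=\lfloor\epsilon N\rfloor$, with $\epsilon$ a small constant. In both cases set

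$$n=\Big\lfloor\frac{N-k-n_1-11}4\Big\rfloor-n',\qquad R=4\sqrt{\frac n{N-4n'}}\le2 .$$

At the edge $R=2-O(\ell)$. In the bulk $R\ge|E|+c$, because $\kappa<1-E^2/4$.

Since $4n/R^2+n'=N/4$, Eq. (A1) shows that a positive multiple $h_1$ of $\pi_{n,R}\,\pi_{n',2}$ satisfies

$$h_1(t)e^{-Nt^2/4}\le1\ \text{ on }\mathbb R,\qquad h_1(t)e^{-Nt^2/4}\ge c\ \text{ on }I .$$

Let $\mathcal Z$ consist of $\zeta_0$ and the points $t_l+i\delta_l$, taken from $\pi_{n,R}$ at the edge and from $\pi_{n',2}$ in the bulk. The formula for $\delta_l$ gives (H4). In particular, the $j$th point in order of distance from $E$ has $d\ge cj^{2/3}$, so $\sum d^{-2}\le C$.

*The factor $h_2$.* Let

$$\chi(v)=\prod_{j\ge1}\Big(\frac{\sin a_jv}{a_jv}\Big)^2,\qquad a_j=\tfrac16\,j^{-3/2}.$$

This function is even, its Fourier transform is supported in $[-1,1]$, and it satisfies $\chi(0)=1$ and $0\le\chi(v)\le Ce^{-|v|^{1/2}}$.

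Put $L=2+\ell$ at the edge and $L=3$ in the bulk. Parametrize $[-3,L]$ by $t=\frac{L-3}2+\frac{L+3}2\cos\varphi$ with $0\le\varphi\le\pi$, and let $\varphi_0$ correspond to $E$. By Poisson summation,

$$h_2(t)=\sum_{j\in\mathbb Z}\sum_\pm\chi\big(n_1(\varphi\pm\varphi_0+2\pi j)\big)$$

is a polynomial in $t$ of degree at most $n_1$. It is at least $1/2$ for $|t-E|\le c\ell$.

On $[-3,L]$ we have $n_1|\varphi-\varphi_0|\ge c\sqrt{d(t)}-C$, so $0\le h_2(t)\le Ce^{-c\,d(t)^{1/4}}$ there. Outside this interval, Chebyshev's growth bound gives $|h_2(t)|\le C\exp(2n_1\sqrt{|t|-2})$, while $V(t)\ge\frac23(|t|-2)^{3/2}$. For small $\epsilon$ we conclude that

$$|h_2(t)|e^{-NV(t)}\le Ce^{-c\,d(t)^{1/4}}\qquad(t\in\mathbb R).$$

*The product.* Finally put

$$h(t)=\ell^{-10}(t-E)^4(t-E-\ell)^2\big((t-E)^2+\ell^2\big)^2\,h_1(t)\,h_2(t).$$

Its degree is at most $10+4n+4n'+n_1\le N-k-1$. The explicit factor lies between $0$ and $Cd(t)^{10}$, so (H1)–(H3) follow from the bounds above. ∎

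## REFERENCES

[1] C. E. Porter and N. Rosenzweig, Ann. Acad. Sci. Fenn. A VI **44** (1960); M. L. Mehta, *Random Matrices*, 3rd ed. (Elsevier, 2004), Ch. 2.

[2] F. Toscano, R. O. Vallejos, and C. Tsallis, *Random matrix ensembles from nonextensive entropy*, Phys. Rev. E **69**, 066131 (2004).

[3] P. Bourgade, L. Erdős, and H.-T. Yau, Duke Math. J. **163**, 1127 (2014); Commun. Math. Phys. **332**, 261 (2014).

[4] L. Erdős, T. Krüger, and D. Schröder, Forum Math. Sigma **7**, e8 (2019); M. Banna, I.-M. Dabo, and F. Merlevède, arXiv:2609.39793.

[5] D. Banerjee and H. Talukdar, arXiv:2608.17648.

[6] G. Olshanski and A. Vershik, Amer. Math. Soc. Transl. Ser. 2 **175**, 137 (1996).

[7] E. S. Meckes and M. W. Meckes, *Random matrices with prescribed eigenvalues and expectation values for random quantum states*, arXiv:1711.02710.

[8] E. Brézin and S. Hikami, arXiv:math-ph/9910005; Y. V. Fyodorov, arXiv:math-ph/0106006.

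[9] D. M. Cifarelli and E. Regazzini, Ann. Statist. **18**, 429 (1990). For the correspondence in invariant ensembles, see K. Fujie and T. Hasebe, arXiv:2103.09025.

[10] N. I. Akhiezer, *The Classical Moment Problem* (Oliver & Boyd, 1965); A. B. J. Kuijlaars, SIAM J. Matrix Anal. Appl. **22**, 306 (2000).

[11] H. F. Trotter, Adv. Math. **54**, 67 (1984); I. Dumitriu and A. Edelman, J. Math. Phys. **43**, 5830 (2002).

[12] A. Edelman and B. D. Sutton, J. Stat. Phys. **127**, 1121 (2007); J. Ramírez, B. Rider, and B. Virág, J. Amer. Math. Soc. **24**, 919 (2011).

[13] G. W. Anderson, A. Guionnet, and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge, 2010); B. Valkó and B. Virág, Invent. Math. **177**, 463 (2009).

[14] L. Erdős, H.-T. Yau, and J. Yin, Adv. Math. **229**, 1435 (2012).

[15] P. Bourgade, K. Mody, and M. Pain, *Optimal local law and central limit theorem for β-ensembles*, arXiv:2103.06841.

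[16] A. T. James, Ann. Math. Statist. **35**, 475 (1964); I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. (Oxford, 1995), Chs. VI and VII.

[17] H. Niederreiter and W. Philipp, Duke Math. J. **40**, 633 (1973). For discrepancy estimates from one-sided bounds on potentials, see V. V. Andrievskii and H.-P. Blatt, *Discrepancy of Signed Measures and Polynomial Approximation* (Springer, 2002).

[18] V. Totik, *Weighted Approximation with Varying Weight*, Lecture Notes in Math. 1569 (Springer, 1994); K. G. Ivanov and V. Totik, Constr. Approx. **6**, 1 (1990).
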